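# Offline Contextual Bandits with Policy-Induced Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning under covariate shift usually treats the shift as external and assumes a bound on it. When actions have lasting effects, the learned policy causes a shift of its own, and the deployment distribution can be singular with respect to the logs. We study contextual bandits whose rewards depend on a hidden state. The state is driven by past contexts and actions through unknown smooth dynamics that forget at rate $\lambda$. We assume no coverage of states. For every Hölder smoothness $\beta>0$, we show that the minimax exponent of the sub-optimality is $\beta/(2\beta+\alpha+p)$. Here $p$ is the total dimension, and $\alpha=\log(B/\zeta)/\log(1/\lambda)$ is determined by the one-step action coverage $\zeta$ and the context density ratio $B$. The rate thus approaches $n^{-1/2}$ as smoothness grows, although a transfer exponent $\alpha$ alone never permits a rate better than $n^{-1/(2+\alpha)}$. The proof rests on a pumping lemma for smooth contractions. We also show that no polynomial rate is possible under singular context shift, or when the logs cover only the arm that is optimal at the current state.

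## 1 Introduction

Advertising, medical treatment and pricing are the standard motivations for learning a policy from logged data. In all three, a decision outlasts the round in which it is made: advertisements build goodwill [15], drugs accumulate in the body, and past prices set a reference price. A new policy therefore moves the covariates on which its rewards depend, and the covariate that moves is often not recorded.

Most theory handles distribution shift by assuming a bound on it. Pessimistic offline reinforcement learning is analyzed under a density-ratio or feature-coverage condition on the states that the optimal policy visits [8, 16, 19]. Fan, Han, Lv, Xu and Zhou [5] allow singular shifts by using the transfer exponent of [11], also used for bandits in [3]. For $\beta$-Hölder rewards with $\beta\le1$, they obtain the rate $(\zeta n)^{-\beta/(2\beta+\alpha+d)}$. Their shift is external, and its exponent $\alpha$ is postulated. Hu and Wager [7] do allow the policy to cause the shift, assuming only mixing and one-step overlap. They show that evaluating a single policy then suffers a polynomial slowdown, and they leave policy learning open.

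This paper determines the minimax exponent of policy learning when the shift passes through a smooth, stable, hidden state. It has the form found in [5], with two differences. The transfer exponent is produced by the dynamics, so the coverage $\zeta$ moves from the constant into the exponent. The formula also holds for all $\beta>0$, which is false for general shifts with the same transfer exponent. Two conditions that suffice in [5] no longer give polynomial rates:

| Context shift | Arms covered by the logs | Minimax sub-optimality |
|---|---|---|
| Bounded density ratio | Those an optimal policy uses at that context, whatever the state | Exponent $\beta/(2\beta+\alpha+p)$ |
| Positive transfer exponent | All arms | $\exp(-\Theta(\sqrt{\log n}))$ |
| Bounded density ratio | Only the optimal arm at the current state | At least $(\log n)^{-C}$ |

Finally, the main tool may be useful elsewhere. It says that two smooth stable systems that nearly agree on short input sequences nearly agree on long ones, with an error governed by their full smoothness. Randomized logs therefore carry information about states they never approach.

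## 2 Problem Setup and Assumptions

There are two arms.[^1] At time $t$ a context $X_t\in\mathcal X=[0,1]^d$ arrives and an arm $a_t\in\{0,1\}$ is played. A hidden state $S_t\in[0,1]^D$ determines the reward and then moves:

$$Y_t=f_{a_t}(S_t,X_t)+\varepsilon_t,\qquad S_{t+1}=g_{a_t}(S_t,X_t),\qquad S_1=s_1.$$

The model $M=(f,g,s_1)$ is unknown. We take $d,D\ge1$ and put $p=d+D$. The learner observes one trajectory $\mathcal D_n=\{(X_t,a_t,Y_t)\}_{t\le n}$.

[^1]: The upper bounds hold for any fixed number of arms, with the same proofs.

An *input* is a pair $(x,a)$, and a *history* is a finite word of inputs. Let $F_M(h)$ be the mean reward at the last input of the history $h$, and let $F_*$ be this function for the true model. Let $H_t$ be the history up to and including time $t$.

At deployment, contexts are i.i.d. from a target law $Q$. A policy chooses each arm, possibly at random, from the past inputs and the current context. It does not see rewards. Define

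$$J_F(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E_{\pi,Q}F(H_t),\qquad \mathrm{SubOpt}(\widehat\pi;Q)=\sup_\pi J_{F_*}(\pi)-J_{F_*}(\widehat\pi).\tag{1}$$

The state is a function of past inputs, so the benchmark includes every policy that observes the state.

**Definition 1** (Transfer Exponent [11, 5])**.** *Write $\kappa(P,Q)\le\alpha$ if, for a constant $C_\alpha\in(0,1]$, we have $P(\mathcal B(x,h))\ge C_\alpha h^\alpha Q(\mathcal B(x,h))$ for all $x\in\operatorname{supp}Q$ and $h\in(0,1]$. Here $\mathcal B(x,h)$ is the closed ball.*

**Example 1** (A Policy Creates a Transfer Exponent)**.** *Let $g_a(s)=\lambda s+(1-\lambda)a$, and let the logger play arm 1 independently with probability $\zeta\in(0,1)$. The policy that always plays arm 1 has stationary state law $\delta_1$. This law is singular with respect to the logger's stationary law, with transfer exponent $\log(1/\zeta)/\log(1/\lambda)$.*

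*Proof of Example 1.* If the last $k$ arms all equal 1, then $1-S\le\lambda^k$. Otherwise $1-S\ge(1-\lambda)\lambda^{k-1}$. Hence the logger gives $[1-\lambda^k,1]$ mass of order $\zeta^k$. □

**Connection to Transfer Learning and Off-Policy Evaluation.** A transfer exponent alone cannot exploit smoothness beyond Lipschitz. Consider a bandit without a state, with $r=n^{-1/(2+\alpha)}$, $P=(1-r^\alpha)\delta_0+r^\alpha\delta_r$, $Q=\delta_r$, $f_0=0$ and $f_1(x)=\pm x$. Then $\kappa(P,Q)\le\alpha$, and with standard Gaussian noise the two logs have KL divergence at most 2. The sub-optimality is therefore $\Omega(n^{-1/(2+\alpha)})$, even though the rewards are linear.

The same rate is minimax for off-policy evaluation in [7], with $\alpha$ equal to the mixing time times the log-overlap. That paper assumes mixing in total variation, so its model and ours are not nested. Faster rates are known for observed states under tail conditions on the stationary density ratio [13]. Exogenous contexts with an observed resource state are studied in [9].

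**Connection to System Identification.** For controllable linear systems, one persistently exciting trajectory determines all others [18]. Musavi et al. [14] show that random inputs identify linearly parameterized analytic systems with observed states and nondegenerate noise, with instance-dependent constants. The nonparametric bounds of [21] concern prediction under the law that generated the data. We need a nonparametric bound under other policies, uniform over the model class.

For $\beta=q+\sigma$ with integer $q\ge0$ and $\sigma\in(0,1]$, let $[u]_j=\sup\|\nabla^ju\|$ for $j\le q$, in operator norm. Let $[u]_{q+1}$ be the $\sigma$-Hölder constant of $\nabla^qu$. Put $\|u\|_\beta=\max_j[u]_j$ and $b=\min(\beta,1)$.

**Assumption 1** (Unconfoundedness)**.** *The context $X_t\sim P$ is independent of $\mathcal D_{t-1}$. Given $(\mathcal D_{t-1},X_t,a_t)$, the noise $\varepsilon_t$ is centered and 1-sub-Gaussian.*

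**Assumption 2** (Coverage)**.** *(i) $Q\le BP$. (ii) There is a measurable set $\Gamma$ of inputs such that $\Pr(a_t=a\mid\mathcal D_{t-1},X_t=x)\ge\zeta$ for all $t$ and all $(x,a)\in\Gamma$. The supremum in (1) is unchanged when restricted to policies whose inputs lie in $\Gamma$.*

**Assumption 3** (Smoothness and Stability)**.** *For some $L\ge2$ and $\lambda\in(0,1)$, we have $\|f_a\|_\beta\le L$ and $\|g_a\|_{\max(\beta,1)}\le L$. Every composition of $t$ maps of the form $g_a(\cdot,x)$ is $L\lambda^t$-Lipschitz.*

Assumption 1 allows an unknown, adaptive logger. Assumption 2(ii) holds with $\Gamma=\mathcal X\times\{0,1\}$ if both arms always have probability at least $\zeta$; we call this *full coverage*. If the state does not affect rewards, it follows from the partial coverage condition of [5], with $\Gamma$ the graph of the optimal arm. Nothing is assumed about which states the logger visits.

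## 3 Main results

Let $\mathcal F$ be the set of functions $F_M$ with $M$ satisfying Assumption 3. Let $\mathcal T=\{2L\cdot2^{-j}:j\ge0\}\cap[1/n,\infty)$. For $\delta\in\mathcal T$, let $\mathcal N_\delta\subset\mathcal F$ be a smallest $\delta/8$-net in the supremum norm, and put

$$\mathcal A_\delta=\big\{\{h:F_1(h)-F_2(h)>3\delta/4\}:F_1,F_2\in\mathcal N_\delta\big\},\qquad E_\delta=2\log|\mathcal N_\delta|+3\log n.$$

For a set $A$ of histories, let $N_A=\sum_{t\le n}\mathbf 1\{H_t\in A\}$.

---

**Algorithm 1** Multiscale Residual Testing with Pessimism

**Require:** Dataset $\mathcal D_n$, target $Q$, class parameters $(\beta,\lambda,L,D)$

1. Let $\mathcal V$ consist of those $F$ in the finest net such that, for all $\delta\in\mathcal T$ and $A\in\mathcal A_\delta$,
$$\Big|\sum_{t\le n}\mathbf 1\{H_t\in A\}\big(Y_t-F(H_t)\big)\Big|\le\frac{\delta N_A}4+\frac{4E_\delta}\delta .$$
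2. **Return** a policy $\widehat\pi$ that maximizes $\min_{F\in\mathcal V}J_F(\pi)$ to within $1/n$ (any policy if $\mathcal V$ is empty).

---

**Estimation and Pessimism.** Step 1 follows the testing approach of Birgé [1] and Yatracos [20]. It is run at every scale, so that it controls errors on rarely logged histories. Step 2 is version-space pessimism, as in [19].

**Extrapolation from Short Histories.** Changing the logger's last $k$ inputs into those of another policy costs a likelihood ratio of at most $(B/\zeta)^k$. Discarding older inputs leaves a bias of order $\lambda^{bk}$, which does not improve for $\beta>1$. The next lemma lowers this bias to nearly $\lambda^{\beta k}$.

For maps $G_1,\dots,G_N$ and $T=\{t_1<t_2<\cdots\}\subset[N]$, write $G_T=G_{t_1}\circ G_{t_2}\circ\cdots$, with $G_\emptyset$ the identity.

**Lemma 1** (Pumping Lemma for Smooth Contractions)**.** *Let $\mathcal G$ be a family of self-maps of a unit cube $\Omega$ with $\|G\|_{\max(\beta,1)}\le L$, whose $t$-fold compositions are $L\lambda^t$-Lipschitz. Fix $\eta\in(0,1)$. For every $k\ge1$ there are an integer $N\ge\beta k/b$ and a family $\mathcal S$ of at most $Ck^C$ subsets of $[N]$, each of size at most $k$, such that*

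$$|u(G_{[N]}z)|\le Ck^C\Big(\lambda^{(1-\eta)\beta k}\|u\|_\beta+\max_{T\in\mathcal S}|u(G_Tz)|\Big)\tag{2}$$

*for all $G_1,\dots,G_N\in\mathcal G$, all $z\in\Omega$ and all $u$. The constant $C$ depends only on $(\eta,\beta,\lambda,L,\dim\Omega)$. The pair $(N,\mathcal S)$ depends only on these parameters and $k$.*

The norm inequality in the proof is of the type used by Lasota and Yorke [12] and Hennion [6]. Deleting a segment between two repetitions is the idea behind pumping lemmas for weighted automata [17]. We have not found the quantitative statement (2) in the literature.

Our main result concerns the exponents

$$\alpha=\frac{\log(B/\zeta)}{\log(1/\lambda)},\qquad \nu=\frac{\beta}{2\beta+\alpha+p}.$$

**Theorem 1.** *Fix $\beta>0$, $\lambda\in(0,1)$, $B\ge1$, $\zeta\in(0,1]$ and $\eta>0$.*

*(a) For every $L$, uniformly over instances satisfying Assumptions 1–3, Algorithm 1 satisfies*
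$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi;Q)=O(n^{-\nu+\eta}).$$

*(b) If $\zeta\le1/2$, there is $L_0=L_0(\eta,\beta,\lambda,B,\zeta,d,D)$ such that the following holds for $L\ge L_0$. For every learner, some instance satisfying Assumptions 1–3 with full coverage has*
$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi;Q)=\Omega(n^{-\nu-\eta}).$$
*This holds even if the learner knows $P$, $Q$, the logger and the dynamics, and observes the state.*

Thus $\nu$ is the best exponent valid for all $L$, and observing the state does not improve it. It exceeds $1/(2+\alpha)$ once $\beta>1+p/\alpha$, and it tends to $1/2$ as $\beta\to\infty$.

Algorithm 1 uses none of $P$, $B$, $\zeta$, $\Gamma$ or the propensities. It does use $Q$, on which the optimal policy now depends. Under full coverage, unlabeled contexts suffice.

**Proposition 1.** *Under Assumptions 1–3 with full coverage, the rate in Theorem 1(a) is attainable with $n$ independent draws from $Q$ in place of $Q$. If $Q=P$, the log alone suffices.*

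The last result shows that neither part of Assumption 2 can be replaced by its counterpart in [5].

**Theorem 2.** *Suppose Assumptions 1 and 3 hold.*

*(a) Assume full coverage with $\zeta\le1/2$, and replace $Q\le BP$ by $\kappa(P,Q)\le\alpha_0$ with $\alpha_0>0$. The minimax expected sub-optimality is $\exp(-\Theta(\sqrt{\log n}))$, and Algorithm 1 attains this order.*

*(b) Assume $Q\le BP$ with $B>1$. Replace Assumption 2(ii) by the requirement that the logger plays an optimal policy's arm $\pi^*(S_t,X_t)$ with probability at least $\zeta$. The minimax expected sub-optimality is $\Omega((\log n)^{-C})$ for some constant $C$, even when $\zeta=1$.*

These are statistical results: Algorithm 1 is not computationally efficient. The model also requires any randomness that moves the state to be logged as part of the context.

## 4 Proofs

Constants $c,C$ may change between lines. They depend only on the fixed parameters, and $n$ is large.

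### 4.1 Proof of Lemma 1

**Step 1: a norm that contracts up to a compact term.** Choose $\ell$ so that $\rho=L\lambda^\ell$ satisfies
$$\theta:=3\rho^\beta\le\lambda^{(1-\eta)\beta\ell}<1.$$
A *block* $\Psi$ is a composition of $\ell$ maps from $\mathcal G$. It is $\rho$-Lipschitz, and its Hölder norm is bounded by a constant.

By the chain rule, $\nabla^j(u\circ\Psi)$ equals $\nabla^ju(\Psi)[\nabla\Psi,\dots,\nabla\Psi]$ plus terms involving only $\nabla^iu$ with $1\le i<j$. Hence $[u\circ\Psi]_0\le[u]_0$, and for a constant $C_1$,

$$[u\circ\Psi]_j\le\rho^j[u]_j+C_1\sum_{1\le i<j}[u]_i\quad(1\le j\le q),\qquad [u\circ\Psi]_{q+1}\le\rho^\beta[u]_{q+1}+C_1\sum_{1\le i\le q}[u]_i.$$

Choose $\tau\in(0,1)$ with $\rho+C_1\tau/(1-\tau)\le1$. Define
$$|u|_{\rm w}=\sum_{j\le q}\tau^j[u]_j,\qquad |u|_{\rm s}=|u|_{\rm w}+\tau^{q+1}[u]_{q+1}.$$
The norm $|\cdot|_{\rm s}$ is equivalent to $\|\cdot\|_\beta$. Summing the inequalities with these weights gives

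$$|u\circ\Psi|_{\rm s}\le|u|_{\rm w}+\rho^\beta\tau^{q+1}[u]_{q+1}\le\min\big\{|u|_{\rm s},\ |u|_{\rm w}+\rho^\beta|u|_{\rm s}\big\}.\tag{3}$$

By the Arzelà–Ascoli theorem, the unit ball of $|\cdot|_{\rm s}$ can be partitioned into a finite number $R$ of classes of $|\cdot|_{\rm w}$-diameter at most $\rho^\beta$. If $v,v'$ lie in the same class, then (3) gives

$$|(v-v')\circ\Psi|_{\rm s}\le\theta.\tag{4}$$

**Step 2: shortening a word once.** Let $|u|_{\rm s}\le1$, let $\Psi_1,\dots,\Psi_m$ be blocks, and put $\gamma=\lceil\eta m/R\rceil$. Starting from $v_0=u$, define $v_{i+1}$ for $0\le i<m$ as follows.

- If some $j\le i-\gamma$ has $v_j$ in the class of $v_i$, choose one and set $v_{i+1}=\theta^{-1}(v_i-v_j)\circ\Psi_{i+1}$. Call this step *cancelling*.
- Otherwise set $v_{i+1}=v_i\circ\Psi_{i+1}$.

By (3) and (4), every $v_i$ lies in the unit ball. The non-cancelling indices in a class lie less than $\gamma$ after its first occurrence. So there are at most $R\gamma\le\eta m+R$ non-cancelling steps.

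Let $c_i$ be $\theta$ raised to the number of cancelling steps before $i$, and let $y_i=c_iv_i$. Then
$$\|y_m\|_\infty\le\theta^{(1-\eta)m-R}.$$
At a non-cancelling step, $y_{i+1}=y_i\circ\Psi_{i+1}$. At a cancelling step,
$$y_{i+1}=y_i\circ\Psi_{i+1}-(c_i/c_j)\,y_j\circ\Psi_{i+1},\qquad c_i/c_j\le1.$$

Expand $y_m$ by these recursions. Always taking the first term gives $u\circ\Psi_{[m]}$. Each use of the second term deletes the blocks $j+1,\dots,i$, of which there are at least $\gamma$. A term of the expansion is determined by the steps at which it takes the second option, and it can do so at most $m/\gamma\le R/\eta$ times. Hence there are at most $(m+1)^{R/\eta}$ terms, each with a coefficient of absolute value at most 1.

Let $\mathcal S_m$ consist of all sets obtained from $[m]$ by deleting between 1 and $R/\eta$ disjoint intervals of length at least $\gamma$. We have shown that

$$|u(\Psi_{[m]}z)|\le\theta^{(1-\eta)m-R}+(m+1)^{R/\eta}\max_{T\in\mathcal S_m}|u(\Psi_Tz)|.\tag{5}$$

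The family $\mathcal S_m$ does not depend on $u$, $z$ or the blocks. It has at most $(m+1)^{2R/\eta}$ members, each of size at most $(1-\eta/R)m$.

**Step 3: iteration.** Let $m_0=\lceil\beta k/(b\ell)\rceil$ and $N=\ell m_0$, and group $G_1,\dots,G_N$ into $m_0$ blocks. Apply (5) repeatedly, always with the same $u$, to every word that still has more than $k/\ell$ blocks.

Each round shortens these words by the factor $1-\eta/R$. Since $m_0/(k/\ell)\le\beta/b+\ell$, the number of rounds is bounded independently of $k$. The accumulated coefficients and the number of final words are therefore at most $Ck^C$. Each additive term is at most $\theta^{(1-\eta)k/\ell-R}\le C\lambda^{(1-\eta)^2\beta k}$. Running the argument with $\eta/2$ in place of $\eta$ proves (2). □

### 4.2 Proof of Theorem 1(a)

We use two consequences of stability. First, for words $v,v'$ and a nonempty word $w$,

$$|F_M(vw)-F_M(v'w)|\le C\lambda^{b|w|}.\tag{6}$$

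Second, suppose $h'$ is obtained from $h$ by moving each context by at most $r$. Telescoping over time and summing a geometric series gives

$$|F_M(h)-F_{M'}(h')|\le\|f-f'\|_\infty+C\big(\|g-g'\|_\infty+\|s_1-s_1'\|+r\big)^b.\tag{7}$$

A ball of $\|\cdot\|_s$ on $[0,1]^p$ has supremum-norm $\delta$-entropy $O(\delta^{-p/s})$ [10]. Since $b\max(\beta,1)=\beta$, inequality (7) gives $\log|\mathcal N_\delta|\le C\delta^{-p/\beta}$.

Write $\Delta_F=|F-F_*|$. Fix $1\le k<n$, put $n_k=\lfloor n/(k+1)\rfloor$, and let $h_i=H_{i(k+1)}$ for $0\le i<n_k$ be prefixes of the log. For a law $Q'\le B'P$ and $1\le j\le k+1$, define

$$\mathcal E_j(F)=\frac1{n_k}\sum_i\mathbb E_{x_1,\dots,x_j\sim Q'}\max_{a_1,\dots,a_j}\Delta_F\big(h_i(x_1,a_1)\cdots(x_j,a_j)\big).$$

The $x_l$ are independent. The maximum is over *admissible* arm sequences, those with every $(x_l,a_l)\in\Gamma$, and it is 0 if there are none.

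**Lemma 2.** *With probability at least $1-C/n$, some $F^\circ\in\mathcal V$ has $\|F^\circ-F_*\|_\infty\le1/n$, and for all $F\in\mathcal V$ and $j\le k+1$,*

$$\mathcal E_j(F)\le C\epsilon_k,\qquad\epsilon_k:=\Big(\frac{(B'/\zeta)^{k+1}k\log n}{n}\Big)^{\beta/(2\beta+p)}.$$

*The constant does not depend on $k$, $Q'$ or $B'$.*

*Proof.* Fix $\delta\in\mathcal T$ and $A\in\mathcal A_\delta$. The sub-Gaussian exponential supermartingale with parameter $\pm\delta/4$ shows that, except with probability $2e^{-E_\delta}$,

$$\Big|\sum_t\mathbf 1\{H_t\in A\}\varepsilon_t\Big|\le\delta N_A/8+4E_\delta/\delta.\tag{8}$$

For adapted events $U_i$ with conditional probabilities $p_i$, the process $\exp\sum_i(p_i/2-\mathbf 1_{U_i})$ is a supermartingale. So for each $j\le k+1$, except with probability $e^{-E_\delta}$,

$$\sum_i\Pr\big(H_{i(k+1)+j}\in A\mid\mathcal D_{i(k+1)}\big)\le2N_A+2E_\delta.\tag{9}$$

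By a union bound, (8) and (9) hold for all $\delta,A,j$ with probability at least $1-C/n$. We work on this event.

The element $F^\circ$ of the finest net nearest to $F_*$ is within $\delta/8$ of $F_*$ for every $\delta\in\mathcal T$. By (8), it passes every test.

Now let $F\in\mathcal V$. Choose $F_1,F_2\in\mathcal N_\delta$ within $\delta/8$ of $F$ and $F_*$ respectively, and let $A=\{F_1-F_2>3\delta/4\}$. Then
$$\{F-F_*>\delta\}\subset A\subset\{F-F_*>\delta/2\}.$$
The test for $F$ and (8) give $\delta N_A/2\le3\delta N_A/8+8E_\delta/\delta$, so $N_A\le64E_\delta/\delta^2$. The same argument applies to $F_*-F$.

Given the past, the law of each logged input dominates $\zeta/B'$ times the restriction of $Q'\otimes(\text{counting measure})$ to $\Gamma$. Iterating this $j$ times gives

$$Q'^{\otimes j}\{x:h_i(x,a)\in A\text{ for some admissible }a\}\le(B'/\zeta)^j\Pr\big(H_{i(k+1)+j}\in A\mid\mathcal D_{i(k+1)}\big).$$

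Average over $i$ and apply (9). The variable whose mean is $\mathcal E_j(F)$ exceeds $\delta$ with probability at most $C(\epsilon_k/\delta)^{2+p/\beta}$, and it never exceeds $2L$. Therefore
$$\mathcal E_j(F)\le\frac2n+\sum_{\delta\in\mathcal T}2\delta\min\big\{1,C(\epsilon_k/\delta)^{2+p/\beta}\big\}\le C\epsilon_k.\qquad\square$$

Apply Lemma 2 with $Q'=Q$, $B'=B$ and
$$k=\Big\lceil\frac{\log n}{(2\beta+\alpha+p)\log(1/\lambda)}\Big\rceil.$$
Since $(B/\zeta)^k=\lambda^{-\alpha k}$, both $\lambda^{\beta k}$ and $\epsilon_k$ are at most $n^{-\nu}$ up to logarithmic factors.

Fix $F=F_{M'}\in\mathcal V$, and run the true model and $M'$ side by side. An input $(x,a)$ acts on $[0,1]^{2D}$ by
$$(s,s')\mapsto\big(g_a(s,x),g'_a(s',x)\big).$$
These maps satisfy the hypotheses of Lemma 1 with $2L$ in place of $L$. Let $(N,\mathcal S)$ be given by that lemma.

Let $\pi$ be any policy with inputs in $\Gamma$. At a deployment time $t>N$, write its history as $vwz$, where $|w|=N$ and $z=(x,a)$ is the last input. By (6), for every $i$,
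$$\Delta_F(vwz)\le\Delta_F(h_iwz)+C\lambda^{\beta k}.$$
Apply Lemma 1 to $u(s,s')=f_a(s,x)-f'_a(s',x)$, starting from the pair of states reached after $h_i$. With the letters of $w$ indexed backwards in time, this gives

$$\Delta_F(h_iwz)\le Ck^C\Big(\lambda^{(1-\eta)\beta k}+\sum_{T\in\mathcal S}\Delta_F(h_iw_Tz)\Big),$$

where $w_T$ is the subword at the positions in $T$.

Each $T$ is deterministic, so the contexts in $w_Tz$ are i.i.d. from $Q$. Its arms are admissible, although they may depend on the deleted contexts. Averaging over $i$ and taking expectations therefore bounds the term for $T$ by $\mathcal E_{|T|+1}(F)$. It follows that, simultaneously for all $F\in\mathcal V$ and all such $\pi$,

$$|J_F(\pi)-J_{F_*}(\pi)|\le Ck^C\big(\lambda^{(1-\eta)\beta k}+\epsilon_k\big)\le Cn^{-\nu+\eta}.\tag{10}$$

Finally, for every such $\pi$,

$$J_{F_*}(\widehat\pi)\ge J_{F^\circ}(\widehat\pi)-\tfrac1n\ge\min_{F\in\mathcal V}J_F(\pi)-\tfrac2n\ge J_{F_*}(\pi)-Cn^{-\nu+\eta}.\tag{11}$$

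Assumption 2(ii) completes the proof, since the exceptional event contributes $O(1/n)$. □

### 4.3 Proof of Theorem 1(b)

The construction combines a lock opened by consecutive plays of one arm, as in [7], with a hypercube of reward bumps. To obtain the dimension $D$ for every $\lambda$, the state stores one large random digit every $\ell$ steps.

**Dynamics.** Let $I=[(1+\lambda)/2,1]^D$. Choose a smooth, compactly supported $\chi:\mathbb R^D\to[0,1]$ that equals 1 on $I$ and vanishes at 0 and on $\lambda^tI$ for every integer $t\ne0$. Choose $c_0\in(0,1]$ so that $s\mapsto c_0\chi(s)s$ is $\lambda$-Lipschitz with values in $[0,1]^D$ on the nonnegative orthant. For a large integer $\ell$, put
$$\varphi(s)=c_0\chi(\lambda^{1-\ell}s)s,\qquad\rho=c_0\lambda^{\ell-1}\le(1-\lambda)/2.$$
Choose $m\ge c_1\lambda^{-\ell D}$ cubes $z_e+[0,\lambda^{\ell-1}]^D\subset I$, $e\in[m]$, at mutual distance at least $\lambda^{\ell-1}$. The constants $c_0,c_1$ do not depend on $\ell$.

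Take disjoint closed context cubes $U_{\rm wait},U_{\rm reset},U_1,\dots,U_m$. Set $s_1=0$, $g_0=0$, and

$$g_1(s,x)=\begin{cases}\lambda s,&x\in U_{\rm wait},\\ z_e+\varphi(s),&x\in U_e,\\ 0,&x\in U_{\rm reset}.\end{cases}$$

Extend $g_1$ using smooth cutoffs in $x$ with disjoint supports. It is $\lambda$-Lipschitz in $s$, and its Hölder norm is at most some $L_0$ depending on $\ell$.

Let $Q$ give mass $1-1/\ell$ to $U_{\rm wait}$ and mass $1/(\ell m)$ to each $U_e$, uniformly within cubes. Let $P=Q/B+(1-1/B)\mathrm{Unif}(U_{\rm reset})$. The logger plays arm 1 independently with probability $\zeta$, and the noise is standard Gaussian.

**What the state records.** Call an input with arm 1 a *wait* if its context lies in $U_{\rm wait}$, and *digit $e$* if its context lies in $U_e$. Fix $j$, and put $k=(j-1)\ell+1$ and $r=\rho^j$. For $\mathbf e\in[m]^j$, *pattern $\mathbf e$* is the word of length $k$ consisting of the digits $e_j,\dots,e_1$, with exactly $\ell-1$ waits between consecutive digits. Let
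$$T_e(s)=z_e+\rho s,\qquad K_{\mathbf e}=T_{e_1}\circ\cdots\circ T_{e_j}([0,1]^D).$$
These cubes have side $r$ and mutual distance at least $r$.

We claim that $S_t\in K_{\mathbf e}$ if the preceding $k$ inputs form pattern $\mathbf e$, and that otherwise $S_t$ is at distance at least $r$ from $K_{\mathbf e}$.

Every reachable state is 0 or lies in $\lambda^iI$, where $i$ counts the waits since the last digit. If the last input is not a digit, then $S_t\in[0,\lambda]^D$, which is at distance at least $\rho$ from $I$.

If the last input is a digit, the definition of $\varphi$ gives $S_t=T_{e'_1}\circ\cdots\circ T_{e'_i}(0)$, where $e'_i,\dots,e'_1$ is the longest correctly spaced run of digits ending at that input. There are three cases.

- If $\mathbf e'$ and $\mathbf e$ first differ at a position $l\le\min(i,j)$, the distance is at least $\rho^l\ge r$.
- If they do not differ and $i<j$, the distance is at least $\rho^i\operatorname{dist}(0,I)\ge r$.
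- If they do not differ and $i\ge j$, then $S_t\in K_{\mathbf e}$.

This proves the claim.

**Rewards.** Let $\psi_{\mathbf e}$ be translates of a smooth bump at scale $r$, equal to 1 on $K_{\mathbf e}$ and supported within distance $r/3$ of it. Let $\omega_i$ be at least $cr^{-d}$ translates of a $[0,1]$-valued bump at scale $r$, with disjoint supports in $U_{\rm wait}$ and $\mathbb E_Q\omega_i\asymp r^d$. For independent uniform signs $\sigma_{\mathbf e,i}$, set

$$f_1=0,\qquad f_0(s,x)=\delta\sum_{\mathbf e,i}\sigma_{\mathbf e,i}\psi_{\mathbf e}(s)\omega_i(x),\qquad\delta=cr^\beta.$$

For small $c$, Assumption 3 holds.

The $Q$-probability that $k$ consecutive contexts match a given pattern is a number $q_0$ with $(3\ell m)^{-j}\le q_0\le m^{-j}$. Put
$$\mu=\delta q_0m^j\sum_i\mathbb E_Q\omega_i\ge c\delta(3\ell)^{-j}.$$
Consider the policy that plays arm 1 except at those multiples of $k+1$ where $f_0>0$. Its value, averaged over the signs, is $\mu/(2(k+1))$.

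Flipping one sign changes the law of the log by KL divergence at most
$$\mathcal K:=Cn\,r^{2\beta+d}(\zeta/B)^km^{-j}.$$
By Pinsker's inequality and convexity, the posterior means of the signs satisfy $\mathbb E|\bar\sigma_{\mathbf e,i}|\le\sqrt{\mathcal K/2}$.

Given the log, the learner's deployment inputs are independent of the signs. At each time, pattern $\mathbf e$ has just occurred with probability at most $q_0$. Its posterior expected reward at that time is therefore at most $\delta q_0\sum_{\mathbf e,i}|\bar\sigma_{\mathbf e,i}|\,\mathbb E_Q\omega_i$. By Fatou's lemma, its expected value is at most $\mu\sqrt{\mathcal K/2}$.

Take the least $j$ with $\mathcal K\le1/(8(k+1)^2)$. The Bayes sub-optimality is then at least $\mu/(4(k+1))$.

**The exponent.** Put $\Lambda=\ell\log(1/\lambda)$. With $O(1)$ terms independent of $\ell$, we have $\log(1/\rho)=\Lambda+O(1)$ and $\log m\ge D\Lambda-O(1)$. Also $\ell\log(B/\zeta)=\alpha\Lambda$. As $n\to\infty$ we have $j\to\infty$, and

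$$j\le\frac{(1+o(1))\log n}{(2\beta+\alpha+p)\Lambda-O(1)},\qquad\frac{\mu}{4(k+1)}\ge\exp\big(-j(\beta\Lambda+O(\log\ell))\big).$$

The lower bound is $n^{-\nu-O(\log\ell/\ell)-o(1)}$. Choose $\ell$ large in terms of $\eta$. □

### 4.4 Proof of Proposition 1

Take any $F=F_{M'}\in\mathcal V$. Under full coverage, (10) holds for all policies. It therefore suffices to find a policy within $C\log^2n/\sqrt n$ of optimal for $M'$.

Let $Z_1,\dots,Z_n$ be the draws from $Q$, and let $\gamma=1-n^{-1/2}$. Solve the discounted Bellman equation

$$V(s)=\frac1n\sum_iW(s,Z_i),\qquad W(s,x)=\max_a\big\{f'_a(s,x)+\gamma V(g'_a(s,x))\big\}.$$

The policy $\widehat\pi$ tracks the state $S'_t$ of $M'$ from the observed inputs and plays the maximizing arm.

By stability, the discounted value of each fixed policy is $b$-Hölder in the initial state, with a constant independent of $\gamma$. The same holds for the supremum $V$ of these values, and for $W(\cdot,x)$. In particular $|W-\gamma V(0)|\le C$. Replacing one $Z_i$ moves the Bellman operator at $V$ by at most $C/n$. It therefore moves $V$ and $W$ by at most $C/(n(1-\gamma))=C/\sqrt n$.

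We use the generalization bound of [2]. Suppose a function computed from $n$ i.i.d. points takes values in $[0,R]$, and changes uniformly by at most $\xi$ when one point is replaced. Then, with probability at least $1-\delta$, its empirical and population means differ by at most $C(\xi\log n\log(e/\delta)+R\sqrt{\log(e/\delta)/n})$.

Apply this to $W(s,\cdot)-\gamma V(0)+C$ for $s$ in a grid of mesh $n^{-1/b}$. With probability at least $1-1/n$,
$$\sup_s|\mathbb E_QW(s,X)-V(s)|\le\epsilon:=C\log^2n/\sqrt n.$$
Every policy then satisfies
$$\mathbb E\big[f'_{a_t}(S'_t,X_t)+\gamma V(S'_{t+1})-V(S'_t)\big]\le\epsilon,$$
and for $\widehat\pi$ this expectation is at least $-\epsilon$. Averaging over $t$ gives
$$J_F(\pi)-J_F(\widehat\pi)\le(1-\gamma)(\max V-\min V)+2\epsilon\le C\epsilon.$$

If $Q=P$, compute $\mathcal V$ from the first half of the log and take the $Z_i$ to be the contexts of the second half. □

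### 4.5 Proof of Theorem 2

**Upper bound in (a).** For small $r$, take a maximal $r$-separated set $\{x_j\}\subset\operatorname{supp}Q$, with nearest-point cells $V_j$. Let
$$Q_r=\sum_jQ(V_j)\,P\big(\cdot\mid\mathcal B(x_j,r)\big).$$
These balls have bounded overlap, so Definition 1 gives $Q_r\le Cr^{-\alpha_0}P$. The laws $Q$ and $Q_r$ can be coupled within distance $2r$.

Let $k=\lceil\log(1/r)/\log(1/\lambda)\rceil$. In a deployment history, replace the last $k+1$ contexts by independently coupled copies, keep the arms, and replace the earlier inputs by $h_i$. By (6) and (7), this changes $\Delta_F$ by at most $Cr^b$. Lemma 2 with $Q'=Q_r$ gives, for all $\pi$ and all $F\in\mathcal V$,

$$|J_F(\pi)-J_{F_*}(\pi)|\le Cr^b+C\big(e^{C\log^2(1/r)}\log n/n\big)^{\beta/(2\beta+p)}.$$

Take $r=\exp(-c\sqrt{\log n})$ with $c$ small, and conclude as in (11).

Both lower bounds use only the first coordinates of $s$ and $x$. Each gives two instances whose logs can be coupled to agree with probability at least $1/2$. If the two sub-optimalities of every policy sum to at least $\epsilon$, the minimax risk is then at least $\epsilon/4$.

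**Lower bound in (a).** Let $Q=\delta_0$ and $P([0,x])=x^{\alpha_0}$, and let the logger toss fair coins. Take $g_a(s,x)=\lambda s+(1-\lambda)x$ and $s_1=1$. Put $r=(1-\lambda)\lambda^k$, $f_0=0$ and $f_1=\pm cr^\beta\psi(s/r)$. Here $\psi$ is smooth, $\psi(0)=1$, and $\psi=0$ on $[1,\infty)$.

In the log, $S_t<r$ forces $t>k+1$ and $X_{t-1-i}<\lambda^{k-i}$ for all $0\le i<k$. The logs therefore differ with probability at most $n\lambda^{\alpha_0k(k+1)/2}$. This is at most $1/2$ for some $k=O(\sqrt{\log n})$.

At deployment $S_t\to0$, so the optimal values are $cr^\beta$ and 0. The two values of any policy sum to at most 0. Hence $\epsilon=cr^\beta=\exp(-O(\sqrt{\log n}))$.

**Lower bound in (b).** Let $Q=\delta_1$ and $P=B^{-1}\delta_1+(1-B^{-1})\delta_0$. Put $\rho=\min(\lambda,1/3)$, $s_1=0$ and
$$g_a(s,x)=x\big(\rho s+(1-\rho)a\big).$$
A zero context resets the state. Let $w\in\{0,1\}^k$ list the last $k$ arms since the latest reset, padded with zeros. States with the same $w$ lie in an interval of length $\rho^k$, and these intervals are $\rho^k$-separated.

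By de Bruijn's theorem [4], there is $\phi:\{0,1\}^k\to\{0,1\}$ such that repeatedly playing $\phi(w)$ cycles through all $2^k$ words. Let $w^\dagger$ be the last new word reached from $0^k$. Let $\phi_+$ and $\phi_-$ agree with $\phi$ away from $w^\dagger$, and take the values 1 and 0 at $w^\dagger$.

On the interval of $w$, set $f_a=-\delta\mathbf 1\{a\ne\phi_\pm(w)\}$ with $\delta=c\rho^{\beta k}$. Extend by nonpositive smooth bumps, so that Assumption 3 holds. The policy $\phi_\pm$ earns the maximal reward 0 at every step, and we take it as the logger.

The logs agree unless $2^k-1$ consecutive contexts equal 1. That has probability at most $nB^{1-2^k}$, which is at most $1/2$ for some $k$ with $2^k=O(\log n)$.

At deployment there are no resets. In any $2^k$ consecutive steps, a policy either departs from $\phi$ at a word other than $w^\dagger$, or visits $w^\dagger$. In both cases it loses $\delta$ in at least one of the two instances. Hence $\epsilon=\delta2^{-k}\ge c(\log n)^{-C}$. □
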